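# Radius Theorems for $n$-Cyclically Monotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev, Eberhard and Rockafellar showed that the radius of local monotonicity is the same for linear and for Lipschitz perturbations. We ask whether this remains true for cyclic monotonicity of order $n$, for set-valued mappings in a Euclidean space. For $n=3$ it does, and the common radius equals an explicit modulus. For every $n\ge4$ it fails, even for subdifferentials of strongly convex functions in the plane. In dimension three the worst ratio of the two radii is of order $n$. For the gradient of a $C^2$ function with positive definite Hessian, we compute the linear radius from the two smallest eigenvalues $\lambda_1\le\lambda_2$. The Lipschitz radius has the same value when $n\le\sqrt{\lambda_2/\lambda_1}$ or $n\ge4\sqrt{\lambda_2/\lambda_1}$, and is at least $4/5$ of it in between. Applications are given to minimization over a polyhedral set and to minibatch optimal transport.

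**Key Words.** cyclic monotonicity, radius theorem, Lipschitz perturbation, subdifferential, discrete Wirtinger inequality.

**AMS Subject Classification.** 47H05, 49J53, 90C31.

## 1 Introduction

In this paper $X=\mathbb R^d$ with $d\ge2$, the Euclidean norm is $|\cdot|$, and $\|B\|$ is the operator norm of a linear mapping $B\in L(X,X)$. The Lipschitz modulus $\operatorname{lip}(f;\bar x)$ of $f:X\to X$ is the infimum of the Lipschitz constants of $f$ on neighborhoods of $\bar x$.

An *$n$-gon* is a sequence $x=(x_j)$ of points indexed modulo $n$, with repetitions allowed. We write $\Delta x_j=x_{j+1}-x_j$ and $f(x)=(f(x_j))$. The *cyclic sum* of two $n$-gons is

$$S(x,y)=\sum_{j=1}^n\langle y_j,\,x_j-x_{j+1}\rangle .$$

A mapping $F:X\rightrightarrows X$ is *$n$-cyclically monotone*, or *$n$-monotone* for short, if $S(x,y)\ge0$ whenever all pairs $(x_j,y_j)$ lie in its graph $\operatorname{gph}F$. It is *$n$-monotone at $\bar x$ for $\bar y\in F(\bar x)$* if this holds for the pairs of the graph in some neighborhood of $(\bar x,\bar y)$. Order $2$ is ordinary monotonicity. Subdifferentials of convex functions are $n$-monotone for all $n$.

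The *linear radius* and the *Lipschitz radius* of this property are

$$\operatorname{rad}_n(F;\bar x|\bar y)=\inf_{B\in L(X,X)}\{\|B\|\mid F+B\text{ is not $n$-monotone at $\bar x$ for }\bar y+B\bar x\},$$

$$\operatorname{Rad}_n(F;\bar x|\bar y)=\inf_{f:X\to X}\{\operatorname{lip}(f;\bar x)\mid F+f\text{ is not $n$-monotone at $\bar x$ for }\bar y+f(\bar x)\}.$$

The reference pair is omitted when it is clear, and an infimum over the empty set is $\infty$. Dontchev, Eberhard and Rockafellar [5] proved that for $F$ locally maximal monotone,

$$\operatorname{rad}_2(F;\bar x|\bar y)=\operatorname{Rad}_2(F;\bar x|\bar y)=\liminf\frac{\langle y-y',x-x'\rangle}{|x-x'|^2},\tag{1}$$

where $(x,y),(x',y')\to(\bar x,\bar y)$ in $\operatorname{gph}F$ with $x\ne x'$. The right side is the monotonicity modulus.

For which orders $n$ is there a theorem like (1)? Our first two results show that $n=3$ is the only other one. From now on $n\ge3$ and $\theta=\pi/n$.

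**Theorem 1** (radius theorem for order three). *If $F:X\rightrightarrows X$ is $3$-monotone at $\bar x$ for $\bar y$, then*

$$\operatorname{rad}_3(F;\bar x|\bar y)=\operatorname{Rad}_3(F;\bar x|\bar y)=\liminf\frac{S(x,y)}{\Big(\sum_{j=1}^3|\Delta x_j|^2|\Delta x_{j+1}|^2\Big)^{1/2}},\tag{2}$$

*where $(x_j,y_j)\to(\bar x,\bar y)$ in $\operatorname{gph}F$ and $x_1,x_2,x_3$ are not all equal. The same value is obtained if only linear perturbations of rank at most two are admitted.*

**Theorem 2** (gap for higher orders). *For every $F:X\rightrightarrows X$ and $(\bar x,\bar y)\in\operatorname{gph}F$,*

$$\sin\theta\,\operatorname{rad}_n(F;\bar x|\bar y)\le\operatorname{Rad}_n(F;\bar x|\bar y)\le\operatorname{rad}_n(F;\bar x|\bar y).\tag{3}$$

*Each of the following occurs for some strongly convex, piecewise linear-quadratic function $g$ with minimizer $0$.*

(a) *For any given $n\ge4$, with $X=\mathbb R^2$: $\ \operatorname{Rad}_n(\partial g;0|0)<\operatorname{rad}_n(\partial g;0|0)$.*

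(b) *For any given $n\ge8$ and $\varepsilon>0$, with $X=\mathbb R^3$:*

$$\operatorname{rad}_n(\partial g;0|0)\ge1-\varepsilon,\qquad\operatorname{Rad}_n(\partial g;0|0)\le\frac{16}{\lfloor n/8\rfloor}.$$

By (b), the factor $\sin(\pi/n)$ in (3) has the best possible order.

The functions in these examples are nonsmooth. For a smooth convex function, the radius (1) of the gradient is the smallest eigenvalue of the Hessian. For higher orders the second smallest eigenvalue enters too. Given $0<\lambda_1\le\lambda_2$, put

$$r_n=\begin{cases}\lambda_1&\text{if }2\lambda_1\le(\lambda_1+\lambda_2)\sin^2\theta,\\[2pt]\tan\theta\,\sqrt{\lambda_1\lambda_2-\tfrac14(\lambda_1+\lambda_2)^2\sin^2\theta}&\text{otherwise.}\end{cases}\tag{4}$$

In particular, $nr_n\to\pi\sqrt{\lambda_1\lambda_2}$ as $n\to\infty$.

**Theorem 3** (radius theorem for gradients). *Let $g$ be $C^2$ around $\bar x$, and let $\nabla^2g(\bar x)$ be positive definite with two smallest eigenvalues $\lambda_1\le\lambda_2$, counted with multiplicity. Then, at $\bar x$ for $\nabla g(\bar x)$,*

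$$\operatorname{rad}_n(\nabla g)=r_n,\qquad\tfrac45\,r_n\le\operatorname{Rad}_n(\nabla g)\le r_n .$$

*The equality $\operatorname{Rad}_n(\nabla g)=r_n$ holds in each of the following cases:*

(a) *$n=3$;*

(b) *$n(n-1)\le\lambda_2/\lambda_1$;*

(c) *$r_n\le\frac45\lambda_1$, which is true whenever $n\ge4\sqrt{\lambda_2/\lambda_1}$.*

We do not know whether equality holds for the remaining orders, all of which lie between $\sqrt{\lambda_2/\lambda_1}$ and $4\sqrt{\lambda_2/\lambda_1}$.

Section 2 shows how the two radii respond to Lipschitz perturbations. The three theorems are proved in Sections 3–5, and Section 6 contains the applications.

These results belong to the line of radius theorems developed in [6] and [7, Section 6A]. For metric regularity and strong metric regularity in finite dimensions, linear perturbations of rank one give the same radius as all Lipschitz perturbations. See [11] for the difficulties in infinite dimensions. The gap in Theorem 2 appears already in the plane.

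Cyclic monotonicity was introduced by Rockafellar [14]. Finite orders are treated in [2] and [9], and [4] is a survey. Apart from [5], the closest earlier result that we know is Asplund's characterization [1] of $n$-monotone *linear* mappings by their numerical range, from which we derive (4). It does not apply to nonlinear perturbations, and these account for most of the work below. The role of the second eigenvalue is reminiscent of the second singular value in the formula for the real stability radius [13].

## 2 Stability of the radii

Write $Mx_j=(x_j+x_{j+1})/2$. The cyclic sum is bilinear, does not change when $x$ or $y$ is translated, and satisfies

$$S(x,y)=\tfrac12\sum\langle\Delta y_j,\Delta x_j\rangle-\sum\langle My_j,\Delta x_j\rangle .\tag{5}$$

Define

$$E(x)=S(x,x)=\tfrac12\sum|\Delta x_j|^2,\qquad\Omega(x)=\sum\Delta x_j\,(Mx_j)^T .$$

The matrix $\Omega(x)$ is skew. Its entries are the integrals $\oint\xi_l\,d\xi_k$ of the coordinates along the closed polygonal path through the $x_j$. For linear $B$, (5) becomes

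$$S(x,Bx)=\tfrac12\sum\langle B\Delta x_j,\Delta x_j\rangle-\operatorname{tr}\big(B^T\Omega(x)\big).\tag{6}$$

An $n$-gon is *centered* if $\sum x_j=0$. The discrete Wirtinger inequality [8] says that

$$\sum|\Delta x_j|^2\ge4\sin^2\theta\sum|x_j|^2\quad\text{for centered }x.\tag{7}$$

An $n$-gon $f=(f_j)$ is *dominated* by $x$ if $|f_i-f_j|\le|x_i-x_j|$ for all $i,j$.

**Proposition 4.** *If $f$ is dominated by $x$, then $|S(x,f)|\le E(x)/\sin\theta$.*

**Proof.** Center both $n$-gons. Summing $|f_i-f_j|^2\le|x_i-x_j|^2$ over $i,j$ gives $\sum|f_j|^2\le\sum|x_j|^2$. Now apply the Cauchy–Schwarz inequality and (7). $\square$

Let $f$ be Lipschitz around $\bar x$. Then $F+f$ is $n$-monotone at $\bar x$ for $\bar y+f(\bar x)$ exactly when $S(x,y)+S(x,f(x))\ge0$ for all $(x_j,y_j)\in\operatorname{gph}F$ near $(\bar x,\bar y)$. We use this without further mention.

**Theorem 5** (stability of the radii). *Let $(\bar x,\bar y)\in\operatorname{gph}F$ and $l=\operatorname{lip}(f;\bar x)<\infty$. With the radii of $F+f$ taken at $\bar x$ for $\bar y+f(\bar x)$,*

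$$\operatorname{Rad}_n(F+f)\ge\operatorname{Rad}_n(F)-l,\qquad\operatorname{rad}_n(F+f)\ge\operatorname{rad}_n(F)-\frac l{\sin\theta}.$$

**Proof.** The first inequality follows from subadditivity of the Lipschitz modulus. For the second, let $\|B\|<\operatorname{rad}_n(F)-l/\sin\theta$, and choose $\mu>l/\sin\theta$ with $\|B\|+\mu<\operatorname{rad}_n(F)$. Write

$$F+f+B=(F+B-\mu I)+(\mu I+f).$$

The first summand is locally $n$-monotone by the definition of $\operatorname{rad}_n(F)$. The second is $n$-monotone on a neighborhood of $\bar x$ by Proposition 4. $\square$

**Corollary 6.** *The inequalities (3) hold. Neither radius changes when a function $f$ with $\operatorname{lip}(f;\bar x)=0$ is added to $F$.*

**Proof.** If $l<\sin\theta\operatorname{rad}_n(F)$, then $\operatorname{rad}_n(F+f)>0$, so $F+f$ is locally $n$-monotone. This gives the left inequality in (3), and the right one is immediate. For the last assertion, apply Theorem 5 to $F$ and $f$, and then to $F+f$ and $-f$. $\square$

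## 3 Proof of Theorem 1

The maximum of $\operatorname{tr}(B^TT)$ over $\|B\|\le1$ is the sum of the singular values of $T$. For a $2\times2$ matrix with $\det T\ge0$, the square of this sum is $\operatorname{tr}(T^TT)+2\det T$. Hence

$$\max_{\|B\|\le1}\operatorname{tr}(B^TT)=\sqrt{(T_{11}+T_{22})^2+(T_{12}-T_{21})^2}.\tag{8}$$

Let $x$ be an $n$-gon in $\mathbb R^2$ with signed area $\mathcal A(x)$. The matrix $T=\frac12\sum\Delta x_j\Delta x_j^T-\Omega(x)$ has a positive semidefinite symmetric part, so $\det T\ge0$. By (6) and (8),

$$\min_{\|B\|\le1}S(x,Bx)=-\sqrt{E(x)^2+4\mathcal A(x)^2}.\tag{9}$$

On a triangle, no nonexpansive function does better than this. Denote the denominator in (2) by $D(x)$.

**Lemma 7.** *Let $x$ be a $3$-gon in $X$. Then $|S(x,f)|\le D(x)$ for every $f$ dominated by $x$. There is a linear $B$ of rank at most two with $\|B\|\le1$ and $S(x,Bx)=-D(x)$.*

**Proof.** Put $\ell_j=|\Delta x_j|^2$ and $D=D(x)$. Heron's formula $16\mathcal A^2=2D^2-\sum\ell_j^2$ gives $E^2+4\mathcal A^2=D^2$. The second assertion follows from (9), applied in a plane containing the triangle and composed with the orthogonal projection onto that plane.

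If some $\ell_j$ vanishes, the first assertion reduces to $|\langle f_i-f_k,x_i-x_k\rangle|\le|x_i-x_k|^2$. Otherwise put

$$\Pi=\ell_1\ell_2\ell_3,\qquad w_j=\frac{\Pi}{D^2\ell_j},\qquad z=\sum w_jx_j .$$

The $w_j$ sum to $1$; they are the classical barycentric coordinates of a Brocard point. Since $-S(x,f)=\sum\langle f_j-f_{j+1},x_{j+1}-z\rangle$, the Cauchy–Schwarz inequality gives

$$S(x,f)^2\le\Big(\sum\frac{\ell_j}{w_{j+1}}\Big)\Big(\sum w_j|x_j-z|^2\Big).$$

The first factor equals $D^4/\Pi$. The second equals $\sum w_jw_{j+1}\ell_j=\Pi/D^2$. Their product is $D^2$. $\square$

**Completion of the proof of Theorem 1.** Let $\rho$ be the lower limit in (2). If $\operatorname{lip}(f;\bar x)<l<\rho$, then near the reference pair $S(x,y)\ge lD(x)\ge-S(x,f(x))$. Thus $\operatorname{Rad}_3(F)\ge\rho$, which settles the case $\rho=\infty$.

Now let $\rho<r<\infty$. Take triples $(x^k,y^k)$ converging to the reference pair along which the quotient tends to $\rho$, and let $B_k$ be given by Lemma 7 for $x^k$. Along a subsequence $B_k\to B$, where $\|B\|\le1$ and $\operatorname{rank}B\le2$. By Lemma 7,

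$$\frac{S(x^k,y^k+rBx^k)}{D(x^k)}\le\frac{S(x^k,y^k)}{D(x^k)}-r+r\|B-B_k\|\longrightarrow\rho-r<0 .$$

So $F+rB$ is not $3$-monotone at $\bar x$ for $\bar y+rB\bar x$. Letting $r\searrow\rho$ finishes the proof. $\square$

## 4 Proof of Theorem 2

In view of Corollary 6, it remains to construct the examples. We use a convex penalty that leaves only prescribed polygons relevant to the linear radius.

Two classical facts are needed. Kirszbraun's theorem [12] says that a Lipschitz function from a subset of $X$ into $X$ extends to $X$ with the same constant. Hoffman's bound [10] implies that, for a polyhedral cone $P$ and a linear mapping $\Psi$, the distance from $x\in P$ to $P\cap\ker\Psi$ is at most a constant times $|\Psi x|$.

Let $\Phi=(\varphi_1,\dots,\varphi_N)$, where each $\varphi_k:X\to[0,\infty)$ is a maximum of finitely many linear functions. For $\mu>0$ put

$$G=\tfrac12|\Phi|^2,\qquad g_\mu=\tfrac12|\cdot|^2+\mu G .$$

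The function $g_\mu$ is strongly convex, piecewise linear-quadratic and positively homogeneous of degree two. Call an $n$-gon *flat* if $\Phi$ is constant along its polygonal path.

**Lemma 8** (penalization).

(i) *Let $r>0$, and suppose that $S(x,x+Bx)\ge0$ for all flat $x$ and all $\|B\|\le r$. Then $\liminf_{\mu\to\infty}\operatorname{rad}_n(\partial g_\mu;0|0)\ge r$.*

(ii) *Let $x$ be flat with nonzero vertices, and let $f:X\to X$ be nonexpansive with $S(x,f(x))<0$. Then $\operatorname{Rad}_n(\partial g_\mu;0|0)\le E(x)/|S(x,f(x))|$ for every $\mu>0$.*

**Proof.** (i) Let $\Psi(x)$ be the vector formed by all differences $\Phi(x_{j+1})-\Phi(x_j)$ and $\Phi(Mx_j)-\Phi(x_j)$. By convexity of the $\varphi_k$, an $n$-gon $x$ is flat exactly when $\Psi(x)=0$.

Take any $x$ and any $y_j\in\partial G(x_j)=\sum_k\varphi_k(x_j)\partial\varphi_k(x_j)$. The subgradient inequalities for the $\varphi_k$ give

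$$H_j(\xi):=G(\xi)-G(x_j)-\langle y_j,\xi-x_j\rangle\ge\tfrac12|\Phi(\xi)-\Phi(x_j)|^2 .$$

The function $H_j$ is convex, nonnegative and zero at $x_j$, so $H_j(Mx_j)\le H_j(x_{j+1})$. Therefore

$$S(x,y)=\sum H_j(x_{j+1})\ge\tfrac14|\Psi(x)|^2 .$$

The space $X^n$ is a finite union of polyhedral cones on each of which $\Psi$ is linear. By Hoffman's bound there is a flat $z$ with $\sum|x_j-z_j|^2\le\kappa_1S(x,y)$, where $\kappa_1$ depends only on $\Phi$ and $n$.

Let $\|B\|\le r'<r$. The hypothesis gives $S(z,z+Bz)\ge(1-r'/r)E(z)$. Expand $S(x,x+Bx)$ around $z$, using bilinearity and translation invariance. This yields a constant $\kappa_2$, independent of $x,y,B,\mu$, such that

$$S(x,x+\mu y+Bx)\ge\Big(1-\frac{r'}r\Big)E(z)-\kappa_2\sqrt{E(z)S(x,y)}+(\mu-\kappa_2)S(x,y).$$

For large $\mu$ the right side is always nonnegative, and then $\operatorname{rad}_n(\partial g_\mu;0|0)\ge r'$.

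(ii) Choose $y_j\in\partial G(Mx_j)$. Since $G$ is constant on $[x_j,x_{j+1}]$, we have $\langle y_j,\Delta x_j\rangle=0$ and $y_j\in\partial G(x_j)$. Hence

$$S(x,x+\mu y+lf(x))<0\quad\text{whenever }l>E(x)/|S(x,f(x))| .$$

We repeat this violation on a sequence of scales. Assume without loss of generality that $f(0)=0$. For small $t>0$ define $\hat f(t^kx_j)=t^kf(x_j)$ for $k=0,1,\dots$. This function is nonexpansive on each scale.

If $p$ and $p'$ belong to different scales, with $p'$ on the smaller one, then $|p'|\le\kappa_3t|p|$, where $\kappa_3=\max|x_j|/\min|x_j|$. Thus

$$|\hat f(p)-\hat f(p')|\le|p|+|p'|\le\frac{1+\kappa_3t}{1-\kappa_3t}\,|p-p'| .$$

Extend $\hat f$ to $X$ by Kirszbraun's theorem; necessarily $\hat f(0)=0$. Because $\operatorname{gph}\partial g_\mu$ is a cone, $\partial g_\mu+l\hat f$ is not $n$-monotone at $0$ for $0$. Now let $t\searrow0$. $\square$

**Proof of (a).** Consider the quadrilateral $p$ with vertices

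$$p_1=(0,0),\quad p_2=(2,0),\quad p_3=(4,0),\quad p_4=(0,1).$$

It has $E=13$ and $\mathcal A=2$, so $E^2+4\mathcal A^2=185$. Assign to its vertices the values

$$f_1=0,\qquad f_2=\frac{(-10,4)}{\sqrt{29}},\qquad f_3=f_2+\frac{(-8,2)}{\sqrt{17}},\qquad f_4=\frac{(-2,-5)}{\sqrt{29}} .$$

The distances among $p_1,p_2,p_4$ are preserved, and so is $|p_2-p_3|$. Consequently $|f_3-f_1|\le4$. Since $\sqrt{493}>22$, we also have $|f_3-f_4|^2=9+164/\sqrt{493}<17$. The assignment therefore extends to a nonexpansive $f$ on $\mathbb R^2$. It satisfies

$$-S(p,f(p))=\sqrt{29}+2\sqrt{17}=\sqrt{97+4\sqrt{493}}>\sqrt{185}.$$

Move $p_2$ slightly downward, and replace $p_4$ by $n-3$ nearby points, so as to obtain a convex $n$-gon $x$ with exactly $n$ corners. By continuity we can keep the inequality

$$-S(x,f(x))>\sqrt{E(x)^2+4\mathcal A(x)^2}.\tag{10}$$

Place the origin in the interior of this polygon, and let $\Phi$ consist of its gauge alone.

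The path of a nonconstant flat $n$-gon lies on the boundary of a positive multiple of the polygon. If it does not wind around the origin, its signed area is zero. If it does, it passes through all $n$ corners. No corner is interior to a segment of the boundary, so each corner is then a vertex. In that case the $n$-gon is a multiple of $x$, up to a cyclic shift and reversal.

By (9), Lemma 8(i) applies with $r=E(x)/\sqrt{E(x)^2+4\mathcal A(x)^2}$. By (10), the upper bound in Lemma 8(ii) is strictly less than $r$. So $g=g_\mu$ has the required property for large $\mu$. $\square$

**Proof of (b).** In coordinates $(u,v,w)$ on $\mathbb R^3$, let

$$\varphi_1=\max\Big\{u,\frac{|w|-u}2\Big\},\qquad\varphi_2=\max\Big\{-u,\frac{|v|+u}3\Big\},$$

$$\varphi_3=\max\Big\{\varphi_2,\frac{\varphi_1+u}2\Big\},\qquad\varphi_4=\max\Big\{\varphi_1,\frac{\varphi_2-u}2\Big\}.$$

We claim that $\Omega(x)=0$ for every flat $x$. Let $\Sigma$ be the level set of $\Phi$ containing its path. The functions $\varphi_1,\varphi_2$ vanish together only at the origin, so after scaling we may assume that $\max\{\varphi_1,\varphi_2\}=1$ on $\Sigma$.

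*Case 1: $\varphi_1=\varphi_2=1$.* These two equations imply $\varphi_3=\varphi_4=1$. They describe the simple closed octagon $\Gamma$ with successive vertices

$$(1,2,3),\ (-1,4,1),\ (-1,-4,1),\ (1,-2,3),\ (1,-2,-3),\ (-1,-4,-1),\ (-1,4,-1),\ (1,2,-3).$$

Summing over the sides of $\Gamma$ gives

$$\oint v\,du=-6-6+6+6=0,\qquad\oint w\,du=-4+4+4-4=0,\qquad\oint w\,dv=2(4-8+4)=0 .$$

The integrals over any closed path in $\Gamma$ are integer multiples of these.

*Case 2: $\varphi_1=1$ and $\varphi_2=t<1$.* If $\varphi_3>t$, then $u$ is constant on $\Sigma$. When $u=1$, the equation $\varphi_2=t$ fixes $|v|$. When $u<1$, we have $|w|=2+u$. In both situations $\Sigma$ lies in at most two parallel lines.

If $\varphi_3=t$, then $-t\le u\le2t-1$, and hence $|w|=2+u>0$. The point $(u,v)$ lies on the boundary of the triangle with vertices $(3t,0)$ and $(-t,\pm4t)$. The condition $u\le2t-1$ cuts off the first vertex. So $\Sigma$ lies in two disjoint polygonal arcs.

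*Case 3: $\varphi_2=1$ and $\varphi_1=t<1$.* If $\varphi_4>t$, then $u$ is constant. When $u=-1$ this fixes $|w|$, and when $u>-1$ it fixes $|v|=3-u$. Again $\Sigma$ lies in at most two parallel lines.

If $\varphi_4=t$, then $1-2t\le u\le t$ and $|v|=3-u>0$. The point $(u,w)$ lies on the boundary of the triangle with vertices $(-2t,0)$ and $(t,\pm3t)$, with the first vertex cut off. Again $\Sigma$ lies in two disjoint polygonal arcs.

A closed path in a line or a polygonal arc has $\Omega=0$, so the claim is proved. By (6), Lemma 8(i) applies with $r=1$.

Put $k=\lfloor n/8\rfloor$. Divide each side of $\Gamma$ into $k$ equal parts, and repeat a vertex if necessary, to obtain a flat $n$-gon $x$. The squared side lengths of $\Gamma$ sum to $248$, so $E(x)=124/k$.

Let $\chi$ be the projection of $\mathbb R$ onto $[-1,1]$, and let $f(u,v,w)=(0,-\chi(w),0)$, which is nonexpansive. The coordinate $v$ changes by $-4$ along the three sides where $w\ge1$, and by $4$ along the three sides where $w\le-1$. It is constant on the other two sides. Hence $S(x,f(x))=-8$, and Lemma 8(ii) gives $\operatorname{Rad}_n(\partial g_\mu;0|0)\le124/(8k)<16/k$. Taking $\mu$ large completes the proof. $\square$

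## 5 Proof of Theorem 3

By Corollary 6 we may replace $\nabla g$ by the linear mapping $A=\nabla^2g(\bar x)$, considered at $0$ for $0$. In this section

$$s=\sin\theta,\qquad c=\cos\theta,\qquad m=\frac{\lambda_1+\lambda_2}2,\qquad\delta=\frac{\lambda_2-\lambda_1}2 .$$

We split $X=\mathbb R\times\mathbb R^{d-1}$ along an eigenvector for $\lambda_1$. Then $A\succeq\operatorname{diag}(\lambda_1,\lambda_2I)$, and by (6) the sum $S(x,Ax)$ is nondecreasing in the symmetric matrix $A$.

Asplund's criterion [1] says that a linear mapping $T$ is $n$-monotone if and only if its complex numerical range lies in the sector $|\arg\zeta|\le\theta$. In real terms, the condition is

$$c\,\big(\langle Tu,v\rangle-\langle Tv,u\rangle\big)\le s\,\big(\langle Tu,u\rangle+\langle Tv,v\rangle\big)\quad\text{for all }u,v\in X.\tag{11}$$

**Proposition 9** (the linear radius). *We have $\operatorname{rad}_n(A)=r_n$ and $r_n\le\min\{\lambda_1,\,s\sqrt{\lambda_1\lambda_2}\}$.*

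**Proof.** For linear mappings, local and global $n$-monotonicity coincide. Condition (11) is unchanged when $u+iv$ is multiplied by a nonzero complex number. So it suffices to test $u=ae$ and $v=be'$, where $e,e'$ are orthonormal, $a\ge b\ge0$ and $a^2+b^2=1$. Put $t=a^2-b^2$.

For $T=A+B$, consider the right side of (11) minus the left side. The contribution of $A$ is

$$s\big[t\langle Ae,e\rangle+b^2(\langle Ae,e\rangle+\langle Ae',e'\rangle)\big],$$

whose minimum over $e,e'$ is $s(m-\delta t)$. By (8), for any $e,e'$ the least contribution of $B$ with $\|B\|\le r$ is

$$-r\sqrt{s^2+4a^2b^2c^2}=-r\sqrt{1-c^2t^2}.$$

Thus

$$\operatorname{rad}_n(A)=\min_{0\le t\le1}\frac{s(m-\delta t)}{\sqrt{1-c^2t^2}} .$$

The derivative of the quotient has the sign of $mc^2t-\delta$. The minimum is therefore $\lambda_1$ if $\delta\ge mc^2$, and $s\sqrt{m^2-\delta^2/c^2}$ otherwise. This is (4). The two upper bounds follow by taking $t=1$ and $t=\delta/m$. $\square$

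Nonlinear perturbations require separate arguments for long and for short cycles. We begin with long cycles. For $n$-gons write

$$(z\,|\,z')=\frac1n\sum\langle z_j,z_j'\rangle,\qquad\|z\|^2=(z\,|\,z),\qquad e(z)=\tfrac12\cot\theta\,\|\Delta z\| .$$

Then $\|z\|^2=\|Mz\|^2+\tan^2\theta\,e(z)^2$, and (7) says that $\|Mz\|\le e(z)$ for centered $z$.

**Lemma 10.** *Let $p=(a,b)$ and $q=(u,v)$ be centered $n$-gons in $\mathbb R\times\mathbb R^{d-1}$, with $q$ dominated by $p$. Put*

$$\alpha=e(a),\quad\beta=e(b),\quad V=\|Mv\|,\quad Q=e(p)^2-e(q)^2,\quad Y=\frac{|(Mu\,|\,\Delta a)|}{\|\Delta a\|},$$

*where $Y=0$ if $\Delta a=0$. Then, for every $t\in[1-c,1]$,*

$$Y^2\le\beta^2+t(\alpha^2-V^2)+(\sec\theta-1)Q.\tag{12}$$

**Proof.** Both $Q$ and $R:=e(q)^2-\|Mq\|^2$ are nonnegative. The Cauchy–Schwarz inequality gives

$$Y^2\le\|Mu\|^2=\alpha^2+\beta^2-V^2-Q-R.\tag{13}$$

This implies (12) for $t=1$. For a second estimate we pass to trigonometric splines and compare points of the spline of $p$ that have the same first coordinate.

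Let $(j,\psi)$ be uniformly distributed on $\mathbb Z_n\times[-\theta,\theta]$. For a centered $n$-gon $z$ define

$$\tilde z(j,\psi)=\cos\psi\,Mz_j+\tfrac12\cot\theta\,\sin\psi\,\Delta z_j=\frac{\sin(\theta-\psi)}{2s}z_j+\frac{\sin(\theta+\psi)}{2s}z_{j+1}.$$

Since $\tilde z(j,\theta)=\tilde z(j+1,-\theta)$, this is a closed, continuous, piecewise analytic curve. A prime will denote differentiation in $\psi$. With $\sigma=\mathbb E\sin^2\psi$,

$$\mathbb E|\tilde z|^2=(1-\sigma)\|Mz\|^2+\sigma e(z)^2,\qquad\mathbb E|\tilde z'|^2=\sigma\|Mz\|^2+(1-\sigma)e(z)^2 .$$

Both quantities are at most $e(z)^2$. Since $(\Delta u\,|\,Ma)=-(Mu\,|\,\Delta a)$, we also have

$$\mathbb E[\tilde u\tilde a']=\tfrac12\cot\theta\,(Mu\,|\,\Delta a),$$

which has absolute value $\alpha Y$.

Because the curve is closed, substitution gives $\mathbb E[\chi(\tilde a)\tilde a']=0$ for every bounded Borel function $\chi$. We may therefore subtract $\mathbb E[\tilde u\mid\tilde a]$ from $\tilde u$ before applying the Cauchy–Schwarz inequality. This yields

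$$Y^2\le\mathbb E\operatorname{Var}(\tilde u\mid\tilde a)\le\mathbb E\operatorname{Var}(\tilde q\mid\tilde a),\tag{14}$$

where the variance of a vector is the sum of the variances of its coordinates.

To use domination, introduce a random index $J$. Given $(j,\psi)$, take $J=j$ with probability $\sin(\theta-\psi)/(2s)$ and $J=j+1$ with probability $\sin(\theta+\psi)/(2s)$. With the remaining probability $1-\cos\psi$, draw $J$ uniformly. Then $J$ is uniform on $\mathbb Z_n$, and $\mathbb E[z_J\mid j,\psi]=\tilde z$ for centered $z$. By the law of total variance,

$$\begin{aligned}\mathbb E\operatorname{Var}(z_J\mid\tilde a)-\mathbb E\operatorname{Var}(\tilde z\mid\tilde a)&=\|z\|^2-\mathbb E|\tilde z|^2\\&=\tan^2\theta\,e(z)^2-\sigma\big(e(z)^2-\|Mz\|^2\big).\end{aligned}\tag{15}$$

A variance is half the mean squared distance between two independent copies. Hence domination gives $\operatorname{Var}(q_J\mid\tilde a)\le\operatorname{Var}(p_J\mid\tilde a)$. Moreover, the first coordinate of $\tilde p$ is $\tilde a$, so

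$$\mathbb E\operatorname{Var}(\tilde p\mid\tilde a)\le\mathbb E|\tilde b|^2\le\beta^2 .$$

Apply (15) to $p$ and $q$, and use (14) together with $\|Mp\|\le e(p)$. We obtain

$$Y^2\le\beta^2+\tan^2\theta\,Q+\sigma R.\tag{16}$$

Now add $c$ times (16) to $1-c$ times (13). The coefficient of $Q$ is $c\tan^2\theta-(1-c)=\sec\theta-1$. The coefficient of $R$ is nonpositive, because $\sigma\le\theta^2/3\le\sec\theta-1$. This proves (12) for $t=1-c$. Intermediate values of $t$ follow by convex combination. $\square$

**Proposition 11** (long cycles). *For $s\le\eta\le1$ put*

$$\tau=\tan\frac\theta2,\qquad\gamma_1=\frac\tau\eta,\qquad\gamma_2=\tau\eta,\qquad\Lambda_i(\eta)=\frac12\Big(\gamma_i+\frac1{\gamma_i}\Big).$$

*If $\lambda_i\ge\Lambda_i(\eta)$ for $i=1,2$, then $S(x,Ax+f)\ge0$ whenever $f$ is dominated by $x$.*

**Proof.** Note that $0<\gamma_2\le\gamma_1<1$. Center $x=(x^1,x^2)$ and $f=(f^1,f^2)$, and make the following change of variables, a relative of Minty's parameterization:

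$$a=\frac{x^1+\gamma_1f^1}{\sqrt{1-\gamma_1^2}},\quad u=\frac{\gamma_1x^1+f^1}{\sqrt{1-\gamma_1^2}},\quad b=\frac{x^2+\gamma_2f^2}{\sqrt{1-\gamma_2^2}},\quad v=\frac{\gamma_2x^2+f^2}{\sqrt{1-\gamma_2^2}} .$$

It preserves each difference $|x_i-x_j|^2-|f_i-f_j|^2$. Thus $q=(u,v)$ is dominated by $p=(a,b)$, and we may use the notation of Lemma 10. Direct expansion gives

$$(Mf^1\,|\,\Delta x^1)=(Mu\,|\,\Delta a),$$

$$\Lambda_1\|\Delta x^1\|^2+(\Delta f^1\,|\,\Delta x^1)=\tfrac12\big(\gamma_1^{-1}\|\Delta a\|^2-\gamma_1\|\Delta u\|^2\big),$$

and likewise for the second components. Also $|(Mu\,|\,\Delta a)|=2\tan\theta\,\alpha Y$ and $|(Mv\,|\,\Delta b)|\le2\tan\theta\,\beta V$. So (5) yields

$$\frac{S(x,Ax+f)}{n\tan\theta}\ge W-2\alpha Y-2\beta V,$$

where

$$W=\tan\theta\Big[\frac{\alpha^2}{\gamma_1}+\frac{\beta^2}{\gamma_2}-\gamma_1e(u)^2-\gamma_2e(v)^2\Big].$$

Substitute $e(u)^2=\alpha^2+\beta^2-Q-e(v)^2$ and use $e(v)\ge V$. Then

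$$W\ge\tan\theta\Big[\Big(\frac1{\gamma_1}-\gamma_1\Big)\alpha^2+\Big(\frac1{\gamma_2}-\gamma_1\Big)\beta^2+(\gamma_1-\gamma_2)V^2+\gamma_1Q\Big].$$

Put $t=1-(1-\eta^2)/c$, which lies in $[1-c,1]$ because $s\le\eta\le1$. Since $\tau\tan\theta=\sec\theta-1$ and $\tau^{-1}\tan\theta=\sec\theta+1$, the last right side equals

$$\eta\alpha^2+\eta V^2+\frac{\beta^2}\eta+\frac1\eta\Big[\beta^2+t(\alpha^2-V^2)+(\sec\theta-1)Q\Big].$$

By Lemma 10,

$$W\ge\eta\alpha^2+\frac{Y^2}\eta+\eta V^2+\frac{\beta^2}\eta\ge2\alpha Y+2\beta V.\qquad\square$$

For short cycles we need a quantitative form of the fact that monotone relations on the real line are cyclically monotone.

**Lemma 12.** *Let $p,q$ be $n$-gons in $\mathbb R$, let $v$ be an $n$-gon in a Euclidean space, and let $h\ge0$ satisfy*

$$|v_i-v_j|^2\le(p_i-p_j)(q_i-q_j)+h^2\quad\text{for all }i,j.\tag{17}$$

*Let $\ell$ be the least total length of a spanning tree on the indices, where the edge $ij$ has length $|v_i-v_j|$. Then*

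$$S(q,p)\ge2h\ell-4(n-1)h^2 .$$

**Proof.** By perturbing $p$ and $q$, increasing $h$ slightly and passing to the limit, we may assume that the $p_j$ are distinct and the $q_j$ are distinct.

Call $ij$ an *inversion* if $(p_i-p_j)(q_i-q_j)<0$. Call the connected components of the graph of inversions *blocks*, and let $k$ be their number. If $ij$ is an inversion and $q_l$ lies between $q_i$ and $q_j$, then $il$ or $lj$ is an inversion. Hence the blocks can be ordered so that both $p$ and $q$ increase from each block to the next. For $1\le l<k$, let $\omega_l$ be the geometric mean of the gap in $p$ and the gap in $q$ between blocks $l$ and $l+1$.

*A lower bound for the cyclic sum.* At a level $t$ distinct from all $q_j$, call $i$ *rising* if $q_i<t<q_{i+1}$, and call $j$ *falling* if $q_j>t>q_{j+1}$. There are equally many indices of the two kinds. Match them in pairs $(i,j)$. Then

$$S(q,p)=\int\sum_{\text{pairs at level }t}(p_j-p_i)\,dt .$$

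As $t$ increases, keep each pair for as long as its members remain rising and falling. When $t$ passes a vertex, only its two incident sides change status. They both start crossing, both stop crossing, or one replaces the other. In each case at most one new pair has to be formed.

A pair formed at the top level of a block joins different blocks. So at most $n-k$ of the pairs ever formed are inversions. A pair $(i,j)$ exists only for $q_i<t<q_j$, and therefore, by (17), an inversion contributes at least $-h^2$ to the integral. All other pairs contribute nonnegatively.

At every level in the gap between blocks $l$ and $l+1$ there is at least one pair. The levels in this gap thus contribute at least $\omega_l^2$. Consequently,

$$S(q,p)\ge\sum\omega_l^2-(n-k)h^2.\tag{18}$$

*An upper bound for the tree.* The blocks can be spanned by $n-k$ inversions in total, each of length at most $h$ by (17).

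To join blocks $l$ and $l+1$, multiply $p$ by a positive constant and divide $q$ by the same constant, so that both gaps equal $\omega_l$. This preserves (17). Consider the smallest rectangle with sides parallel to the axes that contains the points $(p_i,q_i)$ of block $l$. The points with largest $p$ and largest $q$ are displaced from its upper right corner by $(0,-\xi)$ and $(-\xi',0)$, where $\xi,\xi'\ge0$. By (17), $\xi\xi'\le h^2$, so one of these displacements has length at most $h$.

The same argument applies at the lower left corner of block $l+1$. We obtain $i$ in block $l$ and $j$ in block $l+1$ with

$$(p_j-p_i)+(q_j-q_i)\le2\omega_l+2h .$$

By (17), $|v_i-v_j|^2\le(\omega_l+h)^2+h^2\le(\omega_l+\sqrt2h)^2$. Hence

$$\ell\le(n-k)h+\sum\omega_l+\sqrt2(k-1)h .$$

Combining this with (18) and $2h\omega_l\le\omega_l^2+h^2$ gives

$$S(q,p)-2h\ell\ge-3(n-k)h^2-(1+2\sqrt2)(k-1)h^2\ge-4(n-1)h^2.\qquad\square$$

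**Proposition 13** (short cycles). *If $\lambda_1\ge1$ and $\lambda_2\ge n(n-1)$, then $S(x,Ax+f)\ge0$ whenever $f$ is dominated by $x$.*

**Proof.** Write $x=(a,b)$ and $f=(u,v)$, and put

$$p=a+u,\qquad q=a-u,\qquad h=\tfrac12\sum|\Delta b_j| .$$

Since $|b_i-b_j|\le h$, domination implies (17). By Lemma 12,

$$S(a,a+u)=\tfrac12E(p)+\tfrac12S(q,p)\ge h\ell-2(n-1)h^2 .$$

Draw a shortest spanning tree of the $v_j$ with straight edges. Every $v_j$ is within $\ell/2$ of the midpoint of a longest path in this tree. Translating $v$ by that point gives $S(b,v)\ge-h\ell$. Finally,

$$\lambda_2E(b)\ge2\lambda_2h^2/n\ge2(n-1)h^2 .$$

The sum of these three estimates proves the assertion. $\square$

**Completion of the proof of Theorem 3.** Proposition 9 gives $\operatorname{Rad}_n(A)\le\operatorname{rad}_n(A)=r_n\le\lambda_1$. Case (a) follows from Theorem 1. In case (b), Proposition 13 applied to $A/\lambda_1$ gives $\operatorname{Rad}_n(A)\ge\lambda_1$.

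For the remaining assertions, observe that

$$\frac{\Lambda_1(\eta)+\Lambda_2(\eta)}2=\frac{\eta^{-1}+\eta}{2s},\qquad\frac{\Lambda_2(\eta)-\Lambda_1(\eta)}2=\frac{c(\eta^{-1}-\eta)}{2s}.$$

As $\eta$ runs over $[s,1]$, the ratio of the second quantity to the first runs over $[0,\,c^3/(1+s^2)]$.

Suppose first that $\delta/m\le c^3/(1+s^2)$. Then $\lambda_i=\rho\Lambda_i(\eta)$, $i=1,2$, for some $\eta\in[s,1]$ and $\rho>0$. Since $\delta<mc^2$, we have $r_n=s\sqrt{m^2-\delta^2/c^2}=\rho$. Proposition 11 applied to $A/\rho$ gives

$$S(x,Ax+r_nf)\ge0\quad\text{whenever $f$ is dominated by $x$}.\tag{19}$$

Hence $\operatorname{Rad}_n(A)=r_n$.

Otherwise $\lambda_2/\lambda_1>\Lambda_2(s)/\Lambda_1(s)$. Then Proposition 11 applies to $A/\rho$ with $\eta=s$ and $\rho=\lambda_1/\Lambda_1(s)$. Here $\gamma_1=1/(1+c)\in(\frac12,1)$, so $\Lambda_1(s)<5/4$. Therefore

$$r_n\ge\operatorname{Rad}_n(A)>\tfrac45\lambda_1\ge\tfrac45r_n .$$

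This proves the general lower bound. It also shows that $r_n\le\frac45\lambda_1$ forces the first alternative, and with it (19). Finally, $n\ge4\sqrt{\lambda_2/\lambda_1}$ implies $r_n\le(\pi/n)\sqrt{\lambda_1\lambda_2}\le\pi\lambda_1/4<\frac45\lambda_1$. $\square$

## 6 Applications

We first return to the optimization problem studied in [5], that of minimizing a $C^2$ function $g$ over a polyhedral convex set $C\subset X$. Let $\bar x$ satisfy the first-order condition $0\in\nabla g(\bar x)+N_C(\bar x)$. Put

$$K=T_C(\bar x)\cap\nabla g(\bar x)^\perp,\qquad L=K-K,\qquad A=\nabla^2g(\bar x).$$

Let $P$ be the orthogonal projection onto the critical subspace $L$, and let $A_L=PA|_L$. The strong second-order sufficient condition says that $A_L$ is positive definite.

**Theorem 14** (radius theorem for the optimality mapping). *Suppose that the strong second-order sufficient condition holds at $\bar x$ and that $\dim L\ge2$. Then the conclusions of Theorem 3 hold for $\nabla g+N_C$ at $\bar x$ for $0$, with $\lambda_1\le\lambda_2$ the two smallest eigenvalues of $A_L$.*

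**Proof.** The Reduction Lemma [7, 2E.4] says that $\operatorname{gph}N_C-(\bar x,-\nabla g(\bar x))$ and $\operatorname{gph}N_K$ coincide near $(0,0)$. Together with Corollary 6, it allows us to replace the mapping by $A+N_K$ at $0$ for $0$.

If $y_j\in N_K(x_j)$, then $x_j\in L$ and $S(x,y)\ge0$. Hence

$$S(x,Ax+y+f(x))\ge S(x,A_Lx+Pf(x)).$$

Passing from $f$ to $Pf|_L$ preserves linearity and does not increase the Lipschitz modulus. So each radius of $A+N_K$ is at least the corresponding radius of $A_L$.

Conversely, let $B:L\to L$ be linear, and let $x$ be an $n$-gon in $L$ with $S(x,A_Lx+Bx)<0$. The cone $K$ has interior points relative to $L$. We can therefore translate $x$ into $K$ and then shrink it toward $0$, keeping the sum negative. Choosing $y_j=0$ shows that $A+N_K+BP$ is not $n$-monotone at $0$ for $0$. Thus both radii of $A+N_K$ are at most $r_n$. The conclusions now follow from Theorem 3 applied in $L$. $\square$

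Inequality (19) holds for polygons of any size, and so it also has a global consequence that needs no smoothness.

**Theorem 15** (global perturbation bound). *Let $A$ be symmetric positive definite with two smallest eigenvalues $\lambda_1\le\lambda_2$, and let $n\ge4\sqrt{\lambda_2/\lambda_1}$. Suppose that $g-\frac12\langle A\,\cdot,\cdot\rangle$ is proper, lower semicontinuous and convex. Then $\partial g+f$ is $n$-monotone for every $f:X\to X$ with Lipschitz constant at most $r_n$. For $g=\frac12\langle A\,\cdot,\cdot\rangle$, no larger constant has this property.*

**Proof.** The mapping $\partial g-A$ is the subdifferential of a convex function, so its cyclic sums are nonnegative. Those of $A+f$ are nonnegative by (19). Sharpness follows from Proposition 9. $\square$

The monotonicity modulus alone, through Proposition 4, gives only the constant $\lambda_1\sin(\pi/n)$. Theorem 15 improves this by a factor that tends to $\sqrt{\lambda_2/\lambda_1}$ as $n\to\infty$.

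The theorem has a direct meaning for minibatch optimal transport. Chambolle and Hertrich [3, Proposition 8] show that optimal rematching within random batches of size $n$ leaves the quadratic cost of a coupling with finite second moments unchanged exactly when its support is $n$-cyclically monotone. Under the assumptions of Theorem 15, such rematching therefore cannot improve any coupling of this kind supported on $\operatorname{gph}(\partial g+f)$, whether or not that coupling is optimal.
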